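# Limits of adaptive coupling from the past for spatial cluster centres

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much can be gained by adapting the transition rates when cluster centres are sampled by dominated coupling from the past. The model is a Cox–Matérn cluster process with background noise and a Strauss or Poisson prior. The samplers are birth-and-death processes coupled by thinning, with rates that may depend on the data, the state and time. Under any strictly repulsive Strauss prior, an isolated cluster of $m$ points forces a running time doubly exponential in $m$, whatever the rates. Under a Poisson prior, the two standard choices of rates need time $m^{(1+o(1))m}$, while a new alternating sampler attains the optimal order $e^{\Theta(m)}$. On data drawn from the model, the standard samplers are superpolynomial in the window volume at every parameter value. We also show that the tailor-made sampler of Van Lieshout and Baddeley is in general biased.

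## 1. Introduction

The centres of a clustered point pattern are usually hidden, and Bayesian inference about them relies on simulation. Coupling from the past [12] offers exact samples. In the version of Kendall and Møller [8], a lower and an upper birth-and-death process are run inside a dominating process until they meet. For cluster centres the dominating process is very large, because a single parent may explain many otherwise unlikely points.

Van Lieshout and Baddeley [9] proposed to adapt the birth and death rates to the data. They gave a generic choice with a Poisson dominating process, and a tailor-made choice with a much smaller, interacting one. They did not analyse running times. Their proposal raises the question of how fast the best choice of rates can be.

The running time results known to us concern a constant death rate. Huber [6] and Huber et al. [7] prove fast coalescence for repulsive processes of low intensity. Closest to our work, Moka, Juneja and Mandjes [10] obtain a lower bound for hard spheres from the waiting time until the lower process receives its first point. The same blocking effect underlies our doubly exponential bound. Waiting for the first point does not suffice here, since with general rates the lower process may receive points at once, and under a Poisson prior nothing is blocked.

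Section 2 defines the class of samplers. Section 3 proves lower bounds for the whole class, using a comparison process whose equilibrium law does not depend on the rates. Section 4 gives a stronger bound for the standard rates under a Poisson prior. Section 5 contains matching upper bounds and the new sampler. Section 6 treats random data, for which there is no low-intensity regime where the standard samplers take polynomial time. Section 7 shows that the tailor-made sampler is a counterexample to [9, Theorem 1].

## 2. Formulation and notation

### 2.1 Cox–Matérn cluster processes

Write $B(z,r)$ for a closed ball in $\mathbb R^d$, $|\cdot|$ for volume and $n(\cdot)$ for cardinality. Fix $\beta,\mu,\epsilon,R,R_h>0$ and $\gamma\in[0,1]$. Let $A$ be a compact window and $\mathcal X=A\oplus B(0,R_h)$.

The parents form a Strauss process on $\mathcal X$, with density proportional to $\beta^{n(\mathbf x)}\gamma^{n_R(\mathbf x)}$. Here $n_R(\mathbf x)$ counts the pairs within distance $R$, and $0^0=1$. Thus $\gamma=0$ is the hard core prior and $\gamma=1$ the Poisson prior. A configuration of positive density is *feasible*.

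Given $\mathbf x$, the data $Y$ form a Poisson process on $A$ with intensity $\epsilon+\mu n_y(\mathbf x)$ at $y$, where $n_y(\mathbf x)=n(\mathbf x\cap B(y,R_h))$ counts the parents *covering* $y$. Put
$$a=\mu/\epsilon,\qquad H(\xi)=\mu|A\cap B(\xi,R_h)|,\qquad H=\mu|B(0,R_h)|,\qquad \kappa=\beta e^{-H}.$$
By [9, (4.7)], the posterior given $Y=\mathbf y$ has conditional intensity
$$\lambda(\xi;\mathbf x)=\beta e^{-H(\xi)}\gamma^{n_R(\xi,\mathbf x)}\prod_{y\in\mathbf y\cap B(\xi,R_h)}\Big(1+\frac1{1/a+n_y(\mathbf x)}\Big),\tag{2.1}$$
where $n_R(\xi,\mathbf x)=n(\mathbf x\cap B(\xi,R))$. This expression is decreasing in $\mathbf x$.

We use two standard facts about a finite point process $X$ with conditional intensity $\lambda$. The first is the Georgii–Nguyen–Zessin (GNZ) formula [11],
$$E\sum_{\xi\in X}f(\xi,X\setminus\xi)=E\int f(\xi,X)\lambda(\xi;X)\,d\xi,\qquad f\ge0.$$
The second is *Poisson domination* [3]: if $\lambda(\xi;\cdot)\le\bar\lambda(\xi)$ for an integrable $\bar\lambda$, then $X$ can be realised as a subset of a Poisson process of intensity $\bar\lambda$.

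### 2.2 Sandwich samplers

Birth and death rates in detailed balance with the posterior can be written in terms of a finite *speed* $\delta_t(\xi;\mathbf x)\ge0$. The point $\xi$ is added to $\mathbf x$ at rate $\delta_t(\xi;\mathbf x)\lambda(\xi;\mathbf x)$, and deleted from $\mathbf x\cup\xi$ at rate $\delta_t(\xi;\mathbf x)$. The speed may depend on $\mathbf y$, $\mathbf x$ and $\xi$ in any measurable way.

As in [9, (4.12)], the birth rates must have an integrable bound $\bar b_t(\xi)$ that does not depend on $\mathbf x$. Both $\delta_t$ and $\bar b_t$ are piecewise constant in $t\le 0$, and we assume $\int_{-\infty}^0\delta_t(\xi;\emptyset)\,dt=\infty$ for all $\xi$. Time is scaled so that
$$\int_{\mathcal X}\bar b_t(\xi)\,d\xi=1.\tag{2.2}$$
Elapsed time then equals the expected number of proposed births.

Trajectories are coupled by thinning. *Proposals* $(t,\xi,v)$ form a unit rate Poisson process on $\{0<v<\bar b_t(\xi)\}$. Each proposed point carries its own unit rate Poisson process of *death marks* $(t,v)$, $v>0$. A feasible $\mathbf x$ is *updated* as follows. It accepts a proposal if $v<\delta_t(\xi;\mathbf x)\lambda(\xi;\mathbf x)$. It loses $\xi\in\mathbf x$ at a death mark of $\xi$ with $v<\delta_t(\xi;\mathbf x\setminus\xi)$. At all other times it is unchanged.

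**Definition 1** A *sandwich* is a pair $L(t)\subseteq U(t)$ of right-continuous, piecewise constant processes of finite sets of proposed points, with the following property. Whenever a feasible $\mathbf x$ is *trapped*, meaning $L(t-)\subseteq\mathbf x\subseteq U(t-)$, its update at time $t$ lies between $L(t)$ and $U(t)$. A process $D$ on $(-\infty,0]$ is *dominating* if $(\emptyset,D)$ is a sandwich.

A *sandwich sampler* consists of rates, a dominating process and, for each $t>0$, a sandwich started from $(\emptyset,D(-t))$ at time $-t$. As usual, we require that if $L(0)=U(0)$ for one starting time, the same holds for all earlier ones. The *running time* $T$ is the infimum of the $t$ for which $L(0)=U(0)$.

Moves that displace or swap points, as in [6], are outside this class.

The *free process* $F$ accepts the proposals that $\emptyset$ would accept, and deletes $\xi$ when $\{\xi\}$ would. At each time it is Poisson with intensity $\lambda(\cdot;\emptyset)$. Applying definition 1 to $\emptyset$ and to singletons shows that
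$$F(t)\subseteq D(t)\quad\text{for every dominating process }D.\tag{2.3}$$
By Poisson domination, $F(-t)$ can be thinned to a posterior sample independent of the later marks. Its trajectory keeps the posterior law and stays trapped. Letting $t\to\infty$, we see that a sandwich sampler with $T<\infty$ almost surely returns an exact sample.

If the speed does not depend on $\mathbf x$, we take $\bar b_t=\delta_t\lambda(\cdot;\emptyset)$ and $D=F$, and call $u=v/\delta_t(\xi)$ the *level* of a proposal. The cross-over rule [5, 8] adds it to $L$ if $u<\lambda(\xi;U)$ and to $U$ if $u<\lambda(\xi;L)$. Points leave both when they leave $F$. Up to the scaling (2.2), the two standard choices are:

- the *constant sampler* [8], with $\delta\equiv1$;
- the *generic sampler* [9, section 4.5], with $\delta(\xi)=e^{H(\xi)}(1+ak)/(1+a)^{k}$, where $k=n(\mathbf y\cap B(\xi,R_h))$.

### 2.3 Problem statement

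We seek the smallest possible growth of $T$ in the number $m$ of data points. Table 1 gives the answer.

| Prior | Constant or generic sampler | Best sandwich sampler |
|---|---|---|
| $0\le\gamma<1$ | $\exp\{\Theta((1+a)^m)\}$ | $\exp\{\Theta((1+a)^m)\}$ |
| $\gamma=1$ | $m^{(1+o(1))m}$ | $e^{\Theta(m)}$ |

*Table 1: Worst case of $E(T\mid\mathbf y)$ over patterns of $m$ points, in a fixed window containing a ball of radius $2R_h+R$.*

The lower bounds all come from one kind of pattern. Let $r=\min(R,R_h)/5$, $w=|B(0,r)|$ and $R_1=2R_h+R$. We say that $\mathbf y$ has an *isolated $m$-cluster* at $z$ if $B(z,R_1)\subseteq A$ and this ball contains exactly $m$ data points, all in $B(z,r)$. Set
$$Z_0=B(z,R_h-r),\qquad Z_1=B(z,R_h+r),\qquad Z_2=B(z,R_h+R).$$
A parent in $Z_0$ covers the whole cluster, and a parent outside $Z_1$ covers none of it. A parent $\xi\in Z_2$ covers no other data and has $H(\xi)=H$.

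Constants $c,C>0$ and $o(1)$ terms depend only on $d$ and the model parameters, and on $A$ when the window is said to be fixed. They never depend on the sampler or the data.

## 3. Lower bounds for arbitrary rates

In this section $\mathbf y$ has an isolated $m$-cluster. We construct a stationary pair $(\mathbf l,\mathbf g)$ of disjoint configurations such that, for a long time,
$$L\subseteq\mathbf l,\qquad \mathbf l\cup\mathbf g\subseteq U.\tag{3.1}$$
While (3.1) holds, any point of $\mathbf g$ prevents coalescence.

### 3.1 A comparison process

Let $\tilde p$ be the density obtained from the posterior by replacing $\epsilon$ with $\epsilon+m\mu$ in the likelihood factors of the $m$ cluster points. Its conditional intensity $\tilde\lambda$ is (2.1) with $n_y$ increased by $m$ at those points. Hence $\tilde\lambda\le\lambda$, with equality off $Z_1$, and
$$\tilde\lambda(\xi;\mathbf l)\le\beta e\,\gamma^{n_R(\xi,\mathbf l)},\qquad \xi\in Z_2.\tag{3.2}$$

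Fix an integer $k\ge0$, put
$$\Gamma=\Big(1+\frac1{1/a+k}\Big)^m,\qquad\rho=\kappa\Gamma-\beta e,$$
and suppose that $\rho>0$. Let $\nu$ be the law on pairs $\mathbf l\subset\mathcal X$, $\mathbf g\subset Z_0$ with density proportional to
$$\tilde p(\mathbf l)\prod_{\eta\in\mathbf g}\rho\,\gamma^{n_R(\eta,\mathbf l)}.$$
Under $\nu$, the configurations $\mathbf l$ and $\mathbf l\cup\eta$, $\eta\in\mathbf g$, are feasible. The conditional intensities for adding $\xi$ to $\mathbf l$ or to $\mathbf g$ are
$$\lambda_L=\tilde\lambda(\xi;\mathbf l)\gamma^{n_R(\xi,\mathbf g)},\qquad\lambda_G=\rho\,\gamma^{n_R(\xi,\mathbf l)}1\{\xi\in Z_0\}.$$
Their sum is at most $\kappa\Gamma\gamma^{n_R(\xi,\mathbf l)}$ on $Z_0$, and at most $\lambda(\xi;\mathbf l)$ elsewhere. Therefore
$$\lambda_L+\lambda_G\le\lambda(\xi;\emptyset),\qquad\lambda_L+\lambda_G\le\Gamma\lambda(\xi;\mathbf l).\tag{3.3}$$

Call $(\mathbf l,\mathbf g)$ *good* if $n(\mathbf l\cap Z_1)\le k$ and $n_R(\xi,\mathbf g)\ge m$ for every $\xi\in Z_1$, and *bad* otherwise. A good pair has two properties at every $\xi\in\mathcal X$:

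(i) $\lambda_L+\lambda_G\le\lambda(\xi;\mathbf l)$;

(ii) there is a feasible $\mathbf x_1$ with $\mathbf l\subseteq\mathbf x_1\subseteq\mathbf l\cup\mathbf g$ and $\lambda(\xi;\mathbf x_1)\le\lambda_L$, such that $\mathbf x_1\cup\xi$ is feasible if $\lambda_L>0$.

Property (i) holds because $\lambda(\xi;\mathbf l)\ge\kappa\Gamma\gamma^{n_R(\xi,\mathbf l)}$ on $Z_0$. For (ii) with $\gamma>0$, take $\mathbf x_1=\mathbf l\cup\mathbf g$ and note that $\mathbf g$ covers each cluster point at least $m$ times. For $\gamma=0$, let $\eta$ be the point of $\mathbf g$ nearest to $\xi$. If it is within distance $R$, take $\mathbf x_1=\mathbf l\cup\eta$, so that $\lambda(\xi;\mathbf x_1)=\lambda_L=0$. Otherwise $\xi\notin Z_1$ and $\lambda_L=\lambda(\xi;\mathbf l)$, so $\mathbf x_1=\mathbf l$ will do.

**Lemma 1** *Every sandwich sampler satisfies $P(T<t\mid\mathbf y)\le(1+2\Gamma t)\,\nu(\mathrm{bad})$.*

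**Proof:** The conditional intensity of the unlabelled union $\mathbf l\cup\mathbf g$ is an average of $\lambda_L+\lambda_G$ over labellings. By (3.3) and Poisson domination, we can obtain $(\mathbf l,\mathbf g)\sim\nu$ by thinning and labelling $F(-t)$, independently of the marks after $-t$. By (2.3), inclusion (3.1) holds at time $-t$.

*Dynamics.* Consider a proposal or death mark at $\xi$ with value $v$. Write $(\mathbf l,\mathbf g)$ for the *remainder*, the current pair with $\xi$ removed. If the remainder is bad, do nothing. If it is good, put $\lambda_0=\lambda(\xi;\mathbf l)$ and $\delta_0=\delta(\xi;\mathbf l)$, using the current speed. Put $\delta_1=\delta(\xi;\mathbf x_1)$ if $\lambda_L>0$, and $\delta_1=\delta_0$ otherwise. Set
$$\sigma=\min(\delta_0,\delta_1),\qquad q=\min(\delta_0\lambda_0,\delta_1\lambda_L).$$
By (i), $\sigma\lambda_L\le q\le\sigma\lambda_0$. The transitions are as follows.

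- A proposal joins $\mathbf l$ if $v<q$, and joins $\mathbf g$ if $q\le v<\sigma\lambda_0$.
- A point of the first component is deleted if $v<\sigma$, and moves to $\mathbf g$ if $\sigma\le v<q/\lambda_L$.
- A point of the second component is deleted if $v<\sigma(\lambda_0-\lambda_L)/\lambda_G$.

If $\lambda_G=0$, a point sent to $\mathbf g$ is deleted immediately.

*Stationarity.* Given the remainder, the three states of $\xi$ (absent, in $\mathbf l$, in $\mathbf g$) have weights $1,\lambda_L,\lambda_G$, by the GNZ formula. Weight times rate gives the flows:

| absent → $\mathbf l$ | absent → $\mathbf g$ | $\mathbf l$ → absent | $\mathbf l$ → $\mathbf g$ | $\mathbf g$ → absent |
|---|---|---|---|---|
| $q$ | $\sigma\lambda_0-q$ | $\sigma\lambda_L$ | $q-\sigma\lambda_L$ | $\sigma(\lambda_0-\lambda_L)$ |

Inflow equals outflow at each state. If $\lambda_G=0$, there are two states with flow $q$ each way. So $\nu$ solves the balance equations at all times. The process cannot explode, since proposals arrive at rate one and each point makes at most three transitions. Hence the pair has law $\nu$ throughout $[-t,0]$.

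*Inclusion.* Suppose (3.1) holds just before a mark at $\xi$. The first component is feasible and trapped, and so is its union with any one point of the second. Their updates show that (3.1) can fail only at $\xi$ itself, and cannot fail between marks. For a good remainder there are three cases.

1. Let $\xi$ be a proposal. If it enters $L$, both $\mathbf l$ and $\mathbf x_1$ accept it. Then $v<q$, so it joins $\mathbf l$. If it joins $\mathbf l\cup\mathbf g$, then $v<\delta_0\lambda_0$. So the configuration $\mathbf l$ accepts it, and it enters $U$.
2. Let $\xi$ belong to the first component. Then $\lambda_L>0$, and both $\mathbf l\cup\xi$ and $\mathbf x_1\cup\xi$ are feasible and trapped. If $\xi$ leaves the first component, then $v<\delta_1$, so it is not in $L$ afterwards. If it is not deleted, then $v\ge\sigma$. One of the two configurations keeps it, so it stays in $U$.
3. Let $\xi$ belong to the second component. It stays out of $L$ because $\mathbf l$ is trapped. If it is not deleted, then $v\ge\sigma$ by (i). Hence it is kept by $\mathbf l\cup\xi$, or else $\lambda_L>0$ and it is kept by $\mathbf x_1\cup\xi$. It stays in $U$.

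For a bad remainder, (3.1) can fail only at a proposal, or at a death mark with $v<\delta(\xi;\mathbf l)$. By stationarity, the GNZ formula, (3.3) and (2.2), such marks occur at mean rate at most
$$E_\nu\Big[1\{\mathrm{bad}\}\Big(1+\int(\lambda_L+\lambda_G)\,\delta(\xi;\mathbf l)\,d\xi\Big)\Big]\le(1+\Gamma)\,\nu(\mathrm{bad}).$$
If none occurs and $L(0)=U(0)$, then $\mathbf g$ is empty at time $0$. That event has probability at most $\nu(\mathrm{bad})$. Since $\Gamma\ge1$, the lemma follows. □

### 3.2 Repulsive and Poisson priors

It remains to estimate $\nu(\mathrm{bad})$, in which the rates no longer appear.

**Theorem 1** *Let $\mathbf y$ have an isolated $m$-cluster, and consider any sandwich sampler.*

*(a) If $\gamma<1$, then for all large $m$,*
$$P\big(T<e^{c(1+a)^m}\mid\mathbf y\big)\le e^{-c(1+a)^m}.$$

*(b) If $\gamma=1$, then $P(T<t\mid\mathbf y)\le(1+t)\,e^{-(1-o(1))m}$ for all $t>0$.*

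**Proof:** Take balls $B_i\subseteq Z_0$ of radius $r$ centred on a finite $r$-net of $B(z,R_h-2r)$. For each $\xi\in Z_1$, some $B_i$ lies in $B(\xi,5r)\subseteq B(\xi,R)$.

Given $\mathbf l$, the pattern $\mathbf g$ is Poisson with intensity $\lambda_G$. The marginal density of $\mathbf l$ is proportional to $\tilde p(\mathbf l)e^{-\rho V(\mathbf l)}$, where
$$V(\mathbf l)=\int_{Z_0}\big(1-\gamma^{n_R(\eta,\mathbf l)}\big)\,d\eta.$$
We shall use that a Poisson variable of mean $\Phi$ is less than $m$ with probability at most $e^{m-\Phi/2}$.

(a) Take $k=0$, so that $\Gamma=(1+a)^m$. We have $V=0$ when $\mathbf l\cap Z_2=\emptyset$. By (3.2) and Poisson domination, this event has probability at least $e^{-\beta e|Z_2|}$ under $\tilde p$. Consequently
$$\nu\big(V\ge(1-\gamma)w/2\big)\le Ce^{-(1-\gamma)w\rho/2}.$$
Suppose $V<(1-\gamma)w/2$. Then $\mathbf l\cap Z_1=\emptyset$, since a point in $Z_1$ would give $V\ge(1-\gamma)w$. Also, each $n(\mathbf g\cap B_i)$ has conditional mean at least $\rho w/2$. Thus $\nu(\mathrm{bad})\le Ce^{m-c\rho}$, and lemma 1 applies.

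(b) Take $k=\lfloor m/\log(m\log m)\rfloor$, so that $\Gamma\sim m\log m$ and $k\log k\sim m$. Now $V\equiv0$, and Poisson domination gives
$$\nu(\mathrm{bad})\le\frac{(\beta e|Z_1|)^k}{k!}+Ce^{m-\rho w/2}=e^{-(1-o(1))m}.$$
Apply lemma 1 again. □

The double exponential is a cost of the method. For $\gamma<1$ and a fixed window, the pigeonhole principle gives $n_R(\mathbf x)\ge cn(\mathbf x)^2-n(\mathbf x)$. The posterior density relative to a Poisson process of rate $\beta$, normalised to equal one at $\emptyset$, is therefore at most $e^{O(m\log m)}$ for $m$ data points. Plain rejection sampling needs only $e^{O(m\log m)}$ trials on average.

## 4. Poisson parents and the standard rates

For the standard rates, theorem 1(b) is not sharp. The lower process must hold on to many parents for as long as the upper process takes to drain, and this costs an extra factor $\log m$ in the exponent.

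**Theorem 2** *Let $\gamma=1$ and let $\mathbf y$ have an isolated $m$-cluster. The constant and generic samplers satisfy*
$$P(T<t\mid\mathbf y)\le(1+t)\,m^{-(1-o(1))m}\qquad\text{for all }t>0.$$

**Proof:** Put $\ell_j=\kappa(1+1/(1/a+j))^m$. Let $J(s)$ consist of the points of $F(s)\cap Z_1$ with level below $\beta e$. Let $G(s)$ consist of the points of $F(s)\cap Z_0$ with level in $[\beta e,\ell_j)$, where $j$ was the size of $J$ when the point was born. These processes are stationary and disjoint.

Suppose $n(G)\ge m$ throughout $[-t,0]$. Then $L\cap Z_1\subseteq J$ and $G\subseteq U$ throughout, by induction over the transitions. Indeed, $G\subseteq U$ gives $\lambda(\xi;U)\le\beta e$ on $Z_1$, while $L\cap Z_1\subseteq J$ gives $\lambda(\xi;L)\ge\ell_{n(J)}$ on $Z_0$. In particular $L(0)\ne U(0)$.

If instead $n(G)<m$ at some time, then either $n(G(0))<m$ or a proposal arrives while $n(G)<m$. Hence
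$$P(T<t\mid\mathbf y)\le(1+t)\,P\big(n(G(0))<m\big).\tag{4.1}$$

The last probability does not depend on the time unit. Since $(1+ak)/(1+a)^k$ is non-increasing in the integer $k\ge 0$, for both samplers we may choose the unit so that $\delta=1$ on $Z_0$ and $\delta\ge1$ on $Z_1$. Write $j(s)=n(J(-s))$. Given $J$, the variable $n(G(0))$ is Poisson with mean
$$\Phi=|Z_0|\int_0^\infty e^{-s}(\ell_{j(s)}-\beta e)^+\,ds.$$
Thus $P(n(G(0))<m)\le e^{m-m^2/2}+P(\Phi\le m^2)$.

Let $c_0=1+1/a$. As $\log(1+1/x)\ge1/(x+1)$, the event $\Phi\le m^2$ implies
$$\int_0^\infty\exp\Big\{\frac m{j(s)+c_0}-s\Big\}\,ds\le Cm^2.$$
Fix $\theta\in(0,1)$. On this event, the set of $s\in[\log^2m,m]$ with $j(s)+c_0<\theta m/s$ has measure at most $Cm^2e^{-(1/\theta-1)\log^2m}$. This is below $1/m$ for large $m$. Integrating over the other values of $s$ gives, for large $m$,
$$\int_0^mj(s)\,ds\ge\theta m\log\frac m{\log^2m}-c_0m-1\ge\theta^2m\log m.$$

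The integral on the left is at most the total lifetime after $-m$ of the points of $J$ that are alive at $-m$ or born in $[-m,0]$. These points form a Poisson process on $Z_1$ of intensity at most $\beta e(1+m\delta(\xi))$, with exponential lifetimes of rate $\delta(\xi)\ge1$. Therefore
$$\log E\exp\Big\{\theta\int_0^mj(s)\,ds\Big\}\le\beta e\int_{Z_1}\frac{\theta(1+m\delta(\xi))}{\delta(\xi)-\theta}\,d\xi\le\frac{Cm}{1-\theta}.$$
Markov's inequality yields $P(\Phi\le m^2)\le\exp\{-\theta^3m\log m+Cm/(1-\theta)\}$. As $\theta<1$ is arbitrary, (4.1) completes the proof. □

## 5. Upper bounds

In this section $\mathbf y$ is arbitrary and $m=n(\mathbf y)$. Put
$$\Lambda=\int\lambda(\xi;\emptyset)\,d\xi,\qquad\tau_i=1+\log(1+\Lambda)+\log^2i.$$
We divide the past into consecutive intervals $I_1,I_2,\dots$, numbered backwards from time $0$. The *survivors* of an interval are the points of $F$ born in it and alive at its end. Let $N$ be the least $i$ such that the sandwich started at the beginning of $I_i$ coalesces by time $0$.

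### 5.1 The constant and generic samplers

The next theorem shows that theorems 1(a) and 2 are sharp.

**Theorem 3** *In a fixed window, the constant and generic samplers satisfy $E(T\mid\mathbf y)\le\exp\{C(1+a)^m\}$. If $\gamma=1$, they satisfy $E(T\mid\mathbf y)\le m^{(1+o(1))m}$.*

**Proof:** We have $\Lambda\le C(1+a)^m$, and the scaled speeds are at least $\delta_*=e^{-C(1+m)}$. Give $I_i$ length $\tau_i/\delta_*$. The probability that some point of $F$ lives through the whole of $I_i$ is at most $\Lambda e^{-\tau_i}\le e^{-\log^2i}$.

Suppose each $I_i$ has an event $E_i$ of probability at least $p$, determined by its survivors, which forces $L=U$ at the end of $I_i$ unless some point lives through $I_i$. These events are independent, and $L$ and $U$ stay equal once they meet. Using $I_{k+1},\dots,I_{2k}$, we get
$$P(N>2k)\le(1-p)^k+\sum_{i>k}e^{-\log^2i}.\tag{5.1}$$
Thus $EN^j\le C_jp^{-j}$ for every real $j\ge1$. Since $T\le N\tau_N/\delta_*$, it follows that
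$$E(T\mid\mathbf y)\le C_\eta e^{Cm}p^{-1-\eta}\qquad\text{for every }\eta>0.$$
For the first claim, let $E_i$ be the event that there are no survivors. Then $p=e^{-\Lambda}$ will do.

Now let $\gamma=1$. Scan the survivors in order of birth, and *select* $\xi$ if its level is below $\lambda(\xi;\mathbf x)$, where $\mathbf x$ is the set selected so far. Let $E_i$ be the event that every selected point has level below $\kappa$.

On $E_i$ all selected points enter $L$, because $\lambda\ge\kappa$. An unselected survivor then has level at least $\lambda(\xi;\mathbf x)\ge\lambda(\xi;L)$ at its birth, and does not enter $U$. So $E_i$ has the required effect.

To estimate its probability, note that conditional intensities telescope:
$$\prod_{j=1}^n\lambda(\xi_j;\{\xi_1,\dots,\xi_{j-1}\})\le\beta^n\prod_{y\in\mathbf y}\big(1+a\,n_y(\{\xi_1,\dots,\xi_n\})\big)\le\beta^n(1+an)^m.\tag{5.2}$$
In birth time, location and level, the survivors are Poisson with intensity $\phi(s,\xi)\,ds\,d\xi\,du$ on $\{u<\lambda(\xi;\emptyset)\}$, where $\int\phi(s,\xi)\,ds\le1$. Integrating (5.2) over ordered birth times, the probability of at least $2m$ selections is at most
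$$(\beta|\mathcal X|)^{2m}(1+2am)^m/(2m)!,$$
which is below $1/2$ for large $m$.

Given the selected sequence $\xi_1,\dots,\xi_n$, the levels are independent and uniform below their thresholds. By (5.2), they are all below $\kappa$ with probability at least $e^{-Hn}(1+an)^{-m}$. We may therefore take $p=\frac12e^{-2Hm}(1+2am)^{-m}$. □

### 5.2 An alternating sampler

The obstacle in section 4 disappears if the lower process can hold its parents at no cost. We arrange this by freezing half of the space at a time. Alternating updates are familiar from the two-component exact sampler of [4]. Here the two parts are interleaved, so that either can cover all the data.

**Algorithm 1** Tile $\mathbb R^d$ by cubes of diameter $R_h$, and cut each into a left and a right half.

- Give $I_i$ length $\tau_i$.
- For odd $i$, use speed $1$ on the left halves and $0$ on the right halves during $I_i$. For even $i$, do the opposite.
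- Run the cross-over rule from successively earlier times until $L(0)=U(0)$.

After scaling time by (2.2), this is a sandwich sampler. Let $M\le m$ be the largest number of data points in a connected component of $\bigcup_{y\in\mathbf y}B(y,R_h)$.

**Theorem 4** *For $\gamma=1$, algorithm 1 returns an exact posterior sample. For every $j\ge1$,*
$$E(T^j\mid\mathbf y)^{1/j}\le C_j\,(2+m+|\mathcal X|)^2\,e^{CM},$$
*with constants independent of the window.*

**Proof:** The sandwich evolves separately on each component, so fix a component $W$. For each cube $Q$ containing data of $W$, let $m_Q$ be the number of data points in it. Every point of $Q$ covers all of them, and $Q\subseteq W$. Let $n_0$ bound the number of cubes that meet a ball of radius $R_h$, and set
$$k_Q=\lceil n_0m_Q/\log(1+m_Q)\rceil.$$

Call $\mathbf x$ *rich* if it has at least $k_Q$ points in each such $Q$. For rich $\mathbf x$ and $\xi\in W$,
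$$\lambda(\xi;\mathbf x)\le\beta\prod_Qe^{m_Q/k_Q}\le\beta\prod_Q(1+m_Q)^{1/n_0}\le\beta\Big(1+\sum_Qm_Q\Big)=:f(\xi),$$
where $Q$ runs over those of the cubes that meet $B(\xi,R_h)$. Note that $\int_Wf\le CM$.

Let $E_i$ be the event that the survivors of $I_i$ with level below $\kappa$ are rich, and no survivor in $W$ has level in $[\kappa,f(\xi))$. On the active halves, the survivors have intensity $1-e^{-\tau_i}\in[\frac12,1]$ in location and level. The two conditions concern disjoint levels, and $k_Q(1+\log k_Q)\le Cm_Q$. Hence
$$P(E_i)\ge e^{-CM}\prod_Q\frac{c^{k_Q}}{k_Q!}\ge e^{-C'M}.$$

Suppose $E_{i+2}$, $E_{i+1}$ and $E_i$ occur, and no point in an active half lives through $I_{i+1}$ or $I_i$. During $I_{i+2}$ the lower process acquires a rich set, which is frozen during $I_{i+1}$. So during $I_{i+1}$ the upper process accepts only levels below $f$ in $W$. At the end of $I_{i+1}$, the two processes agree on the active part of $W$ and are rich there. That part is frozen during $I_i$, and the same argument makes them agree on the other part.

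Outside the components, $\lambda$ does not depend on $\mathbf x$, and it suffices that the old points die. As in (5.1), for $k\ge3$,
$$P(N>2k)\le m\,(1-e^{-C'M})^{\lfloor k/3\rfloor}+\sum_{i>k}e^{-\log^2i}.$$
Thus $(EN^j)^{1/j}\le C_je^{C'M}\log(2+m)$ for every $j\ge1$. Finally, $\Lambda\le\beta|\mathcal X|(1+a)^M$, and in scaled time
$$T\le\Lambda N\tau_N\le C\Lambda\,(1+\log(1+\Lambda))\,N^2.$$
This gives the moment bound. Exactness follows from section 2.2. □

Together with theorem 1(b), this completes table 1.

## 6. Data drawn from the model

Large isolated clusters are rare, but not rare enough to be harmless. From now on $Y$ is drawn from the model, and probabilities refer to both the data and the sampler. Define
$$\psi(m)=\begin{cases}m\log m,&\gamma=0,\\ \tfrac12m\log m,&0<\gamma<1,\\ m\log\log m,&\gamma=1.\end{cases}$$

**Lemma 2** *(a) Let $B(z,R_1)\subseteq A$. Given the data outside $B(z,R_1+2R_h)$, the probability of an isolated $m$-cluster at $z$ is at least $e^{-(1+o(1))\psi(m)}$.*

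*(b) In a fixed window, $P(n(Y)\ge m)\le e^{-(1-o(1))\psi(m)}$.*

**Proof:** (a) Condition also on the parents outside $B^*=B(z,R_1+R_h)$. The given data then carry no further information on the parents in $B^*$, and the given parents do not interact with $Z_0$. With probability at least
$$e^{-\beta|B^*|}(\beta|Z_0|)^k\gamma^{k(k-1)/2}/k!,$$
there are exactly $k$ parents in $B^*$, all in $Z_0$. Given this, an isolated $m$-cluster has probability at least $ce^{-Hk}(k\mu w)^m/m!$. Take $k=1$, $\lfloor\sqrt m\rfloor$ and $\lfloor m/\log m\rfloor$ in the three cases.

(b) Let $X$ denote the parents. For $k\ge1$, the Poisson tail bound gives
$$P(n(Y)\ge m)\le P(n(X)>k)+(Ck/m)^m.$$
For $\gamma=0$, the first term vanishes when $k$ is a large constant. For $0<\gamma<1$, it is at most $e^{-ck^2}$ for large $k$, by the pigeonhole bound on $n_R(\mathbf x)$; take $k=\lceil\sqrt m\log m\rceil$. For $\gamma=1$, it is at most $C^k/k!$; take $k=\lceil2m\log\log m/\log m\rceil$. □

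### 6.1 A fixed window

Put $m(t)=\log\log t/\log(1+a)$ if $\gamma<1$, and $m(t)=\log t/\log\log t$ if $\gamma=1$. In every case $\psi(m(t))=o(\log t)$.

**Theorem 5** *Fix a window containing a ball of radius $R_1$. For the constant and generic samplers,*
$$P(T>t)=\exp\{-(1+o(1))\,\psi(m(t))\},\qquad t\to\infty,$$
*and so $ET^\eta=\infty$ for every $\eta>0$. If $\gamma<1$, the lower bound on the tail and the divergence of moments hold for every sandwich sampler. If $\gamma=1$, all moments of the running time of algorithm 1 are finite.*

**Proof:** Fix $\eta\in(0,1)$. Given an isolated cluster of size $\lceil(1+\eta)m(t)\rceil$, the probability of $T>t$ tends to one, by theorem 1(a) or theorem 2. Lemma 2(a) gives the lower bound on letting $\eta\downarrow0$.

If $n(\mathbf y)\le(1-\eta)m(t)$, then theorem 3 and Markov's inequality give $P(T>t\mid\mathbf y)\le t^{-\eta/2}$ for large $t$. This is negligible beside $e^{-\psi(m(t))}$, so lemma 2(b) gives the upper bound.

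Lemma 2(b) also shows that $n(Y)$ has all exponential moments. The last claim therefore follows from theorem 4. □

### 6.2 Growing windows

In a large window the same effect governs the typical running time.

**Theorem 6** *Let $A$ be a cube of volume $n$ and fix $\theta\in(0,1)$. The following hold with probability tending to one as $n\to\infty$.*

*(a) If $\gamma=0$, any given sandwich sampler has*
$$\log\log T\ge\theta\log(1+a)\,\frac{\log n}{\log\log n}.$$
*If $0<\gamma<1$, the same holds with the right-hand side doubled.*

*(b) If $\gamma=1$, the constant and generic samplers have $T\ge n^{\theta\log\log n/\log\log\log n}$.*

*(c) If $\gamma=1$ and $(\beta+\epsilon)|B(0,4R_h)|<1$, algorithm 1 has $T\le n^C$.*

**Proof:** Choose at least $cn$ centres $z$ with $B(z,R_1)\subseteq A$, at mutual distances exceeding $2(R_1+2R_h)$. Fix $\theta'\in(\theta,1)$, and let $m$ be the largest integer with $\psi(m)\le\theta'\log n$. Applying lemma 2(a) to the centres in turn, the probability that none carries an isolated $m$-cluster is at most $(1-n^{-\theta'-o(1)})^{cn}$, which tends to zero.

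In the three cases, $m/\theta'$ is asymptotic to
$$\frac{\log n}{\log\log n},\qquad\frac{2\log n}{\log\log n},\qquad\frac{\log n}{\log\log\log n}.$$
Theorems 1(a) and 2 now give (a) and (b).

For (c), call the parents and the noise points *sources*. They form a Poisson process of intensity at most $\beta+\epsilon$. Join two sources when they are within distance $4R_h$. The data in one component of $\bigcup_y B(y,R_h)$ come from one component of this graph.

The size of the graph component of a given source is dominated by the total progeny of a subcritical Poisson branching process, which has an exponential tail [2]. Each source independently contributes one point or at most a Poisson$(H)$ number of points. So the number of data points from that component also has an exponential tail. There are $O(n)$ sources on average, and the Mecke formula [1] gives $M\le C\log n$ with probability tending to one. Since also $n(Y)\le n^2$ with probability tending to one, theorem 4 and Markov's inequality finish the proof. □

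Parts (a) and (b) are superpolynomial bounds, and they hold however small the parent intensity.

## 7. Example: the tailor-made sampler

By (2.3), a dominating process has intensity at least $\kappa(1+a)^m$ on the core $Z_0$ of an isolated cluster. The sampler of [9, section 4.6] appears to reduce this to order $2^m$, by letting the death rate depend on the state of $D$. We show that it loses exactness in doing so.

Take the hard core prior used there and a single data point $y$, with $B(y,2R_h)\subseteq A$. Write $B=B(y,R_h)$. By [9, (4.15)–(4.16)], the sampler then works as follows.

- Points are born into $D$ with intensity $\beta(1+a)$ on $B$ and $\beta$ elsewhere.
- A point of $D\cap B$ dies at rate $e^H$ if it is alone in $B$, and at rate $e^H(1+a)/2$ otherwise. Other points die at rate $e^{H(\xi)}$.
- A configuration $\mathbf x$ rejects any birth within distance $R$ of it. It accepts other births with probability one, except that the probability is $\frac12+\frac{\mu}{2(\epsilon+\mu n_y(\mathbf x))}$ when $\xi\in B$ and $\mathbf x\cap B\ne\emptyset$.
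- The upper and lower processes use the largest and smallest acceptance probabilities over the configurations between them, and lose a point when $D$ does.

**Theorem 7** *In this example, the output does not have the posterior distribution whenever $\mu\ne\epsilon$. Moreover, let $\epsilon\to0$ with the other parameters fixed. Then the posterior probability that $y$ is uncovered tends to zero, while the probability that the output leaves $y$ uncovered stays bounded away from zero.*

**Proof:** The stationary process $D$ is empty at arbitrarily early times. Construct $X\subseteq D$ by applying the acceptance rule from the last such time, and deleting points when $D$ does. The pair $(X,D)$ is stationary and $X$ lies between the lower and upper processes, so the output is $X(0)$.

Put $K=n(X\cap B)$ and $K'=n(D\cap B)$. Jumps of $K$ from $0$ to $1$ alternate with jumps from $1$ to $0$, so their mean rates agree:
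$$\beta(1+a)\,E\big[1\{K=0\}\,|\{\xi\in B:n_R(\xi,X)=0\}|\big]=e^H\Big[P(K=1)+\frac{a-1}2\,P(K=1,K'\ge2)\Big].$$
If $X(0)$ had the posterior law, the GNZ formula and (2.1) would make the left side equal to $e^HP(K=1)$. But $P(K=1,K'\ge2)>0$, since two births in $B$ within distance $R$ of each other lead from the empty state to this event. Hence $a=1$.

For the second claim, the posterior density is proportional to $1+aK$ times a factor not involving $\epsilon$. So the posterior probability of $K=0$ is $O(1/a)$.

The count $K'$ is itself a birth-and-death chain. Its stationary weights are $1$ at $0$, and $(1+a)(2\kappa|B|)^k/(2\,k!)$ at $k\ge1$. Thus $P(K'=1)\ge c$ for all $a\ge1$. Start from any state with $K'=1$ and observe $D\cap B$ for a time $1/a$.

If $K=0$, then with probability at least $c$ there is no birth. If $K=1$, with point $\xi$, then with probability at least $c$ the only transitions are a birth within distance $R$ of $\xi$ followed by the death of $\xi$. This is because both have rate of order $a$, and the total rates involved are $O(a)$. The new point is rejected by $X$. In either case $K=0$ at the end, and stationarity gives $P(K=0)\ge c$ uniformly in $a\ge1$. □

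The rates in this example satisfy the hypotheses of [9, Theorem 1], so that theorem does not hold as stated. Its proof evaluates the death rate of a point of $X$ at the configuration $X$, whereas the algorithm evaluates it at $D$. The two agree when the dominating death rate does not depend on the configuration. In that case the algorithm is a sandwich sampler, so it is exact and subject to theorem 1.
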